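# EXACT PENALIZATION FOR PARETO EFFICIENCY AND THE DIMENSION OF THE SET OF DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Clarke's exact penalty principle holds for all norm-Lipschitz objectives and all closed feasible sets, the output space being a Banach space ordered by a closed, convex, pointed and generating cone. A penalty is a continuous cone-valued map, possibly depending on the objective, whose norm is bounded by a multiple of the distance to the feasible set. It is exact if it makes every infeasible point strictly dominated by a nearby feasible one. Along a closed set of directions $L$, the principle holds if and only if $L$ has finite covering dimension or the bidual ordering cone is solid. On an arbitrary metric space we determine the best penalty parameter up to a universal factor. For $\mathbb R^n$ with the maximum norm and 1-Lipschitz objectives with values in an infinite dimensional $L^p$ space, it equals $(n+1)^{1/p}$. Finally, Lipschitz exact penalties exist for all Banach lattices if and only if $L$ has finite Nagata dimension.

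*2020 Mathematics Subject Classification.* 90C29, 90C48, 46B40, 54F45.

*Key words and phrases.* Exact penalization, directional Pareto minimality, nonsolid cones, covering dimension, Nagata dimension.

## 1. Introduction and notation

Clarke's penalty principle [6] removes a closed constraint $x\in A$ from a scalar Lipschitz problem by adding a multiple of the distance $d_A$ to the objective. Ye [16] extended it to vector optimization. Chelmuş and Durea [4, Theorem 3.1] adapted it to the directional efficiency introduced in [5], and Chelmuş [3] treated approximate directional minima. In [16] and [4] the penalty is a multiple of $d_A(x)e$, with $e$ fixed in the ordering cone $K$, and the objective has to satisfy a condition of the type

$$f(x')+\ell\|x'-x''\|e\in f(x'')+K.\tag{1.1}$$

Penalties with a fixed direction also appear in [15] and [11], while [10] uses convex processes as penalty terms under structural assumptions on the data.

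If $K$ is solid, every Lipschitz map satisfies (1.1). For cones such as $L^p_+$ with $p<\infty$, it is a severe restriction. The question of which Lipschitz condition is really needed is raised in [4] (see Remark 3.2 there). We ask when the ordinary one suffices if the direction of the penalty may vary with the point. The answer has three parts. In all of them the cone is closed, convex, pointed and generating, and exactness is understood as in Definition 2.2.

1. Along a closed set of directions $L$, all Lipschitz problems with closed feasible sets have exact penalties if and only if $\dim L<\infty$ or the bidual cone $K^{++}$ is solid (Theorem 4.1). For standard Pareto efficiency with a reflexive output space, this means that the input space is finite dimensional or $K$ is solid.
2. On a metric space of covering dimension $n$ with at least two points, the best penalty parameter lies between $\kappa_{n+1}/8$ and $\kappa_{n+1}$. Here $\kappa_m$ is the norm needed for a positive upper bound of $m$ vectors of the unit ball (Theorem 3.4).
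3. The penalties can be chosen Lipschitz, for all Banach lattices, if and only if $L$ has finite Nagata dimension (Theorem 5.2).

To the best of our knowledge, these characterizations are new. Several tools are borrowed. The constructions use covers of the complement of $A$ as in the extension theorems of Dugundji [8] and Lang and Schlichenmaier [12]. Evaluating the objective at a nearby feasible point is the idea of Norkin's scalar projective penalty [14]. Continuous upper bounds were obtained from a selection theorem in [7], and constants like $\kappa_m$, with their dual description, go back to Asimow [2]. The main new step is the obstruction in Proposition 3.3, which uses a labelling in the spirit of Sperner's lemma.

Section 2 introduces the concepts and explains their choice. Sections 3, 4 and 5 treat, respectively, the penalty parameter, the directional principle and Lipschitz penalties. Section 6 collects some final comments.

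Throughout, $X$ is a real normed space, $Y\ne\{0\}$ is a real Banach space, and $K\subset Y$ is a closed convex pointed cone with $K-K=Y$. We write $y\le z$ if $z-y\in K$, and $y<z$ if moreover $y\ne z$. Open and closed balls are denoted by $B(x,\rho)$ and $D(x,\rho)$, the closed unit ball by $D_Y$, and the unit sphere by $S_Y$. We put $M:=K\cap S_Y$. The dual cone of $K$ is $K^+\subset Y^*$, and the dual cone of $K^+$ is $K^{++}\subset Y^{**}$. Interiors are taken in the norm topology.

For a metric space, $\dim$ denotes the covering dimension. We use the following classical facts about metric spaces (see [9]).

- **(D1)** Dimension does not increase on passing to a subspace, and $\dim(S\times\mathbb R)\le\dim S+1$. A countable union of closed sets of dimension at most $n$ has dimension at most $n$. Moreover, $\dim[0,1]^n=\dim\mathbb R^n=n$.
- **(D2)** Every open cover has a locally finite open refinement. If the dimension is at most $n$, it can be chosen so that each point lies in at most $n+1$ members.
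- **(D3)** If $m\ge1$ and $\dim S\ge m-1$, then $S$ has an open cover $U_1,\dots,U_m$ such that every closed cover $F_1,\dots,F_m$ with $F_i\subset U_i$ satisfies $\bigcap_iF_i\neq\emptyset$.

We also use Michael's theorem [13]: a lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.

## 2. Concepts of exact penalization

Let $(Z,d)$ be a metric space, $A\subset Z$ a nonempty closed set, and $f:Z\to Y$. We consider the problem

$$\text{minimize } f(x),\quad\text{subject to } x\in A.$$

**Definition 2.1.** A point $\bar x\in A$ is a *Pareto minimum point* for $f$ on $A$ if no $a\in A$ satisfies $f(a)<f(\bar x)$. It is a *local* one if this holds for the points $a\in A$ in a neighborhood of $\bar x$.

Given a nonempty closed set $L\subset S_X$, the $(L,M)$-directional minimality of [4] is obtained by taking $Z=\bar x+\operatorname{cone}L$ and intersecting the feasible set with $Z$. Since $L$ is arbitrary, metric spaces are the natural setting.

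**Definition 2.2.** A *penalty* on $S\subset Z$, with *parameter* $\lambda$, is a continuous map $P:S\to K$ such that $\|P(x)\|\le\lambda d_A(x)$ for all $x\in S$. It is *value preserving* if

$$(f+P)(S)\subset\operatorname{cl}(f(A)+K).$$

A penalty on $Z$ is *exact* if there is $C>0$ such that for every $x\in Z\setminus A$ one can find $a\in A$ with

$$d(x,a)\le C\,d_A(x)\quad\text{and}\quad f(a)<f(x)+P(x).$$

If (1.1) holds on $Z$ with $e\in M$, then $\ell'd_A(\cdot)e$ is exact for every $\ell'>\ell$. For scalar problems and $S=Z$, value preservation means only that $\inf_Z(f+P)=\inf_Af$. We shall prove existence for the strong concept and nonexistence for the weak one. The equality of the solution sets is related to them as follows.

**Proposition 2.3.** *(i) An exact penalty $P$ is value preserving, and $f$ on $A$ has the same Pareto minimum points as $f+P$ on $Z$. A point of $A$ is a local Pareto minimum point for one of these problems if and only if it is so for the other.*

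*(ii) Let $S$ be compact, $f$ continuous and $P$ a penalty on $S$. If all Pareto minimum points of $f+P$ on $S$ belong to $A$, then $P$ is value preserving.*

*Proof.* (i) We have $P=0$ on $A$. Hence $P$ is value preserving, no infeasible point is a Pareto minimum point of $f+P$, and feasible (local) minimum points of $f+P$ are (local) minimum points of $f$ on $A$. Conversely, if $\bar x\in A$ and $f(x)+P(x)<f(\bar x)$, then some $a\in A$ satisfies $f(a)<f(\bar x)$ and $d(a,\bar x)\le(1+C)d(x,\bar x)$.

(ii) Since $K$ is closed, Zorn's lemma shows that every element of the compact set $(f+P)(S)$ lies above a minimal element of this set. By assumption, the latter belongs to $f(A)$. □

One could ask only that constrained minima remain minima after penalization. For nonsolid cones this requirement can be met for a trivial reason.

**Proposition 2.4.** *Suppose that $\operatorname{int}K=\emptyset$, $Z$ is $\sigma$-compact and $f$ is continuous. Then there is $e\in M$ such that $f(x)+te\not\le f(x')$ for all $x,x'\in Z$ and $t>0$.*

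*Proof.* For a compact set $H\subset Y$, the closed set $H-K$ has empty interior. Indeed, suppose that $y+2\eta D_Y\subset H-K$ with $\eta>0$, and let $z$ be an upper bound of a finite $\eta$-net of $H$. Then $y+2\eta D_Y\subset z+\eta D_Y-K$, so $y^*(z-y)\ge\eta\|y^*\|$ for all $y^*\in K^+$. This gives $z-y\in\operatorname{int}K$, a contradiction.

The cone $\Lambda:=\{(f(x')-f(x))/t\mid x,x'\in Z,\ t>0\}$ is $\sigma$-compact. By Baire's theorem there is $y\notin\Lambda-K$. Take $e\in K$ with $e\ge y$. Then $e\notin\Lambda-K$, so $e\neq0$, and we normalize it. □

With this $e$, any point $\bar x$ whatsoever is a Pareto minimum point of $f+d(\cdot,\bar x)e$. We therefore follow [16] in requiring the two problems to be equivalent. The direction of the penalty must then be allowed to vary, even with two variables.

**Example 2.5.** Let $Z=\mathbb R^2$, $A=\{0\}$ and $Y=L^2(\mathbb R^2)$ with its usual cone. Let $v\in H^1(\mathbb R^2)$ be smooth away from the origin and equal to $|\log\|\omega\||^{1/4}$ near it. The map $f(x):=v-v(\cdot-x)$ is Lipschitz with constant $\|\nabla v\|_2$. Suppose that $\psi(\cdot)e$, with $\psi$ real valued and $e\in M$, is a value preserving penalty on $B(0,\rho)$ with parameter $\lambda$. Then, for almost every $\omega$,

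$$v(\omega-x)\le v(\omega)+\lambda\rho\, e(\omega)\quad\text{for all }x\in\mathbb Q^2\cap B(0,\rho).$$

This is impossible for $\|\omega\|<\rho$, because the left-hand side is unbounded in $x$. On the other hand, $(-f(x))^++\|x\|e$ is an exact penalty.

We now introduce the constants that govern the problem. For $m\ge1$ put

$$\kappa_m:=\sup_{y_1,\dots,y_m\in D_Y}\ \inf\{\|z\|\mid z\in K,\ z\ge y_1,\dots,z\ge y_m\},\qquad \kappa_\infty:=\sup_m\kappa_m.$$

The next facts are essentially classical (see [1], [2]). We prove them in the form we need.

**Proposition 2.6.** *(i) One has $1\le\kappa_m\le\kappa_{m+1}<\infty$ and $\kappa_{m+m'}\le\kappa_m+\kappa_{m'}$.*

*(ii) One has*

$$\kappa_m=\sup\Big\{\sum_{i=1}^m\|y_i^*\|\ \Big|\ y_0^*,\dots,y_m^*\in K^+,\ \Big\|\sum_{i=0}^my_i^*\Big\|\le1\Big\}.$$

*(iii) $\kappa_\infty<\infty$ if and only if $\operatorname{int}K^{++}\ne\emptyset$.*

*(iv) If $\dim Y=N<\infty$, then $\kappa_\infty=\kappa_N$.*

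*Proof.* By Andô's theorem [1], every $y$ is a difference of two elements of $K$ whose norms are bounded by a fixed multiple of $\|y\|$. Thus $\kappa_1<\infty$. Monotonicity is clear, and adding positive upper bounds gives subadditivity.

If the $y_i^*$ are as in (ii) and $z\in K$ is an upper bound of $y_1,\dots,y_m$, then $\|z\|\ge\sum_{i=0}^m y_i^*(z)\ge\sum_{i=1}^my_i^*(y_i)$. This gives "$\ge$" in (ii). It also gives $\kappa_1\ge1$, since $K^+\neq\{0\}$.

Conversely, let $0<t<\kappa_m$, choose $y_1,\dots,y_m\in D_Y$ for which the infimum in the definition exceeds $t$, and put $y_0=0$. The convex sets $\{(z,\dots,z)\mid\|z\|\le t\}$ and $\prod_{i=0}^m(y_i+K)$ are at positive distance. Otherwise, for every $\eta>0$ we would have $z+w_i\ge y_i$ for some $z\in tD_Y$ and $w_i\in\eta D_Y$. Adding to $z$ a suitable upper bound of the $w_i$ would give a positive upper bound of the $y_i$ with norm at most $t+2\kappa_{m+1}\eta$, which is impossible for small $\eta$.

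Strict separation now yields $y_0^*,\dots,y_m^*\in K^+$ with

$$t\Big\|\sum_{i=0}^my_i^*\Big\|<\sum_{i=1}^my_i^*(y_i).$$

The sum on the left is nonzero because $K^+$ is pointed, and (ii) follows by normalization.

By (ii), $\kappa_\infty<\infty$ exactly when the convex hull of $K^+\cap S_{Y^*}$ is at positive distance from $0$. By separation, this means that some $\xi\in Y^{**}$ satisfies $\xi(y^*)\ge\|y^*\|$ on $K^+$, that is, $\xi+D_{Y^{**}}\subset K^{++}$. This proves (iii).

For (iv), let $t>\kappa_N$ and $y_1,\dots,y_m\in D_Y$. Any $N+1$ of the convex sets $K\cap tD_Y,\ y_1+K,\dots,y_m+K$ have a common point, so Helly's theorem applies. □

**Example 2.7.** In an infinite dimensional $L^p$ space, $1\le p<\infty$, one has $\kappa_m=m^{1/p}$. Indeed, $\|\sup_iy_i^+\|^p\le\sum_i\|y_i\|^p$, with equality for disjointly supported positive vectors. In $c_0$ one has $\kappa_\infty=1$, although the cone is not solid. If $Y$ is reflexive, then $\kappa_\infty<\infty$ if and only if $K$ is solid.

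## 3. The optimal penalty parameter

We begin with the construction of exact penalties. If $n=\infty$, then $\kappa_{n+1}$ stands for $\kappa_\infty$.

**Proposition 3.1.** *Let $\dim Z=n\le\infty$ and $\kappa_{n+1}<\lambda<\infty$. For every nonempty closed $A\subset Z$ and every 1-Lipschitz $f:Z\to Y$ there is an exact penalty with parameter $\lambda$.*

*Proof.* Choose $\varepsilon>0$ with $(1+2\varepsilon)\kappa_{n+1}+\varepsilon\le\lambda$, and put $\Omega:=Z\setminus A$. The open sets

$$\{x\in\Omega\mid d(x,a)<(1+\varepsilon)d_A(x)\},\qquad a\in A,$$

cover $\Omega$. By (D1) and (D2), this cover has a locally finite open refinement $(V_j)$ in which each point lies in at most $n+1$ members. Let $a_j\in A$ be a point whose associated set contains $V_j$. The functions

$$\varphi_j(x):=\frac{d(x,Z\setminus V_j)}{\max_i d(x,Z\setminus V_i)}$$

are continuous from $\Omega$ to $[0,1]$, and at each point at least one of them equals $1$. Define

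$$w_j(x):=\varphi_j(x)\big(f(a_j)-f(x)\big),\qquad \Phi(x):=\{z\in K\mid z\ge w_j(x)\text{ for all }j\}.$$

Only finitely many, and at most $n+1$, of the $w_j(x)$ are nonzero. Each has norm at most $(1+\varepsilon)d_A(x)$. Hence the closed convex set $\Phi(x)$ meets $B(0,\rho(x))$, where $\rho(x):=(1+2\varepsilon)\kappa_{n+1}d_A(x)$.

Fix $x_0\in\Omega$ and $z\in\Phi(x_0)\cap B(0,\rho(x_0))$. On a neighborhood of $x_0$, all but finitely many, say $m$, of the $w_j$ vanish. For $x$ in this neighborhood, the vectors $w_j(x)-w_j(x_0)$ have an upper bound $z_x\in K$ with

$$\|z_x\|\le2\kappa_m\max_j\|w_j(x)-w_j(x_0)\|.$$

Then $z+z_x\in\Phi(x)$, and $z_x\to0$ as $x\to x_0$. Therefore $x\mapsto\operatorname{cl}(\Phi(x)\cap B(0,\rho(x)))$ is lower semicontinuous. Let $P_0$ be a continuous selection of it.

Take $e\in M$, and set $P:=P_0+\varepsilon d_A(\cdot)e$ on $\Omega$ and $P:=0$ on $A$. Then $\|P\|\le\lambda d_A$, so $P$ is continuous at the points of $A$ as well. For $x\in\Omega$, choose $j$ with $\varphi_j(x)=1$. We obtain $d(x,a_j)\le(1+\varepsilon)d_A(x)$ and

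$$f(a_j)\le f(x)+P_0(x)<f(x)+P(x).\qquad\square$$

**Remark 3.2.** In a Banach lattice no selection theorem is needed, since one can take

$$P(x)=\sup_j\varphi_j(x)\big(f(a_j)-f(x)\big)^++\varepsilon d_A(x)e.$$

The $\varphi_j$ and $a_j$ do not depend on $f$, and $P(x)$ involves the values of $f$ at $x$ and at no more than $n+1$ feasible points.

The next result shows that the number $n+1$ cannot be avoided. We build a problem with feasible points of $m$ types such that, whatever the penalty, some penalized value has to dominate all the types at once.

**Proposition 3.3.** *Let $S\subset Z$ be closed and $m\geq1$. Suppose that $\dim S\ge m-1$, $\dim Y\ge2m+1$ and $\kappa_1\le\lambda<\kappa_m/2$. For every $\varepsilon>0$ there are a nonempty closed discrete set $A\subset S$ and a $(1+\varepsilon)$-Lipschitz map $f:Z\to Y$ such that:*

*(i) $\|f\|\le\varepsilon$ on $Z$ and $d_A\le\varepsilon$ on $S$;*

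*(ii) no penalty on $S$ with parameter $\lambda$ is value preserving.*

*If $Z=\mathbb R^{m-1}$ with the maximum norm and $S=[0,1]^{m-1}$, it is enough to assume $\kappa_1\le\lambda<\kappa_m$.*

*Proof.* **Step 1: data in the output space.** By Proposition 2.6(ii), there are $y_0^*,\dots,y_m^*\in K^+$ and $y_1,\dots,y_m\in D_Y$ such that

$$\Big\|\sum_{i=0}^my_i^*\Big\|\le1,\qquad y_i^*(y_i)\ge0,\qquad\theta:=\sum_{i=1}^my_i^*(y_i)>2\lambda.$$

Put $\sigma:=\sum_{i=1}^my_i^*$. Since $y_0^*\in K^+$, and by Proposition 2.6(ii) applied to the pair $(y_0^*,\sigma)$,

$$\sigma(z)\le\|z\|\quad(z\in K),\qquad\|\sigma\|\le\kappa_1\le\lambda.\tag{3.1}$$

The space $\bigcap_{i=1}^m\ker y_i^*$ contains a subspace $E'$ of dimension $m+1$. The cone $K\cap E'$ is closed and pointed, so some nonzero linear functional on $E'$ is positive on $(K\cap E')\setminus\{0\}$. Its kernel $E$ has dimension $m$, and $E\cap K=\{0\}$.

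Denote by $|\cdot|$ the maximum norm of $\mathbb R^m$, and let $T:\mathbb R^m\to E$ be an isomorphism with $\|T\|\le\varepsilon/2$. By compactness of the unit sphere, there is $\alpha>0$ such that

$$d(Tw,K)\ge\alpha|w|\quad(w\in\mathbb R^m),\qquad y_i^*\circ T=0\quad(1\le i\le m).\tag{3.2}$$

Fix $0<\delta\le\min\{1/2,\alpha/2,\varepsilon/4\}$ so small that the numbers $\gamma:=2/(1-\delta)$ and $\tau:=8(1+\lambda)\delta/\alpha$ satisfy

$$\tau<1/2,\qquad(1-\tau)\theta>\lambda\gamma.\tag{3.3}$$

**Step 2: the problem.** Let $U_1,\dots,U_m$ be the cover of $S$ given by (D3). For $x\in Z$ put

$$u_i(x):=\min\{1,d(x,S\setminus U_i)\},\qquad u:=(u_1,\dots,u_m),\qquad r(x):=\delta|u(x)|,$$

where $d(x,\emptyset)=\infty$. The map $u$ is 1-Lipschitz, and a point $x\in S$ lies in $U_i$ exactly when $u_i(x)>0$. Thus $r$ is $\delta$-Lipschitz and positive on $S$.

Let $A\subset S$ be maximal with the property

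$$d(a,a')\ge r(a)+r(a')\quad\text{for distinct }a,a'\in A.\tag{3.4}$$

An accumulation point of $A$ would be a zero of $r$ in $S$, so $A$ is closed and discrete. By maximality, for each $x\in S$ there is $a\in A$ with $d(x,a)<r(x)+r(a)\le2r(x)+\delta d(x,a)$. Hence

$$d_A(x)\le\gamma r(x)\le\varepsilon\qquad(x\in S).\tag{3.5}$$

For $a\in A$ choose $i(a)$ with $u_{i(a)}(a)=|u(a)|$, and let $A_i:=\{a\in A\mid i(a)=i\}$. Define

$$b(x):=\sum_{a\in A}\big(r(a)-d(x,a)\big)^+y_{i(a)},\qquad f(x):=Tu(x)+b(x).$$

The balls $B(a,r(a))$ are disjoint, and each term of the sum is 1-Lipschitz. If $x$ and $x'$ lie in the balls of distinct points $a$ and $a'$, then (3.4) gives

$$\|b(x)-b(x')\|\le r(a)+r(a')-d(x,a)-d(x',a')\le d(x,x').$$

So $b$ is 1-Lipschitz, and $\|b\|\le\delta$. Consequently, $f$ is $(1+\varepsilon)$-Lipschitz and (i) holds.

**Step 3: upper estimates.** Suppose that $P$ is a value preserving penalty on $S$ with parameter $\lambda$, and put $q:=b+P$. We claim that

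$$\|q(x)\|\le(2+4\lambda)r(x),\qquad\sigma(q(x))\le\lambda\gamma r(x)\qquad(x\in S).\tag{3.6}$$

If $x$ lies in none of the balls, then $q(x)=P(x)$, and the claim follows from (3.1) and (3.5). If $t:=d(x,a)<r(a)$, then $r(a)\le r(x)+\delta r(a)$, so $\|b(x)\|\le r(a)\le r(x)/(1-\delta)$. Together with (3.5), this gives the first inequality. By (3.1),

$$\sigma(q(x))\le\lambda(r(a)-t)+\lambda t=\lambda r(a)\le\lambda\gamma r(x),$$

which is the second.

**Step 4: lower estimates.** Since $P$ is continuous and value preserving, the sets

$$F_i:=\{x\in S\mid f(x)+P(x)\in\operatorname{cl}(f(A_i)+K)\},\qquad 1\le i\le m,$$

form a closed cover of $S$. Let $x\in F_i$ and $0<\eta\le r(x)$. There are $a\in A_i$ and $\zeta\in\eta D_Y$ such that

$$T(u(x)-u(a))+q(x)+\zeta-r(a)y_i\in K.\tag{3.7}$$

Put $\Delta:=|u(x)-u(a)|$. From (3.2), (3.6), (3.7) and $r(a)\le r(x)+\delta\Delta$, we get

$$\alpha\Delta\le\|q(x)\|+\eta+r(a)\le4(1+\lambda)r(x)+\delta\Delta.$$

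As $\delta\le\alpha/2$, it follows that $\Delta\le\tau|u(x)|$. Therefore

$$r(a)\ge(1-\tau)r(x),\qquad u_i(x)\ge|u(a)|-\Delta\ge(1-2\tau)|u(x)|>0.$$

In particular, $F_i\subset U_i$. Applying $y_i^*$ to (3.7) gives

$$y_i^*(q(x))+\eta\|y_i^*\|\ge r(a)y_i^*(y_i)\ge(1-\tau)r(x)y_i^*(y_i).$$

Letting $\eta\to0$, we conclude that

$$y_i^*(q(x))\ge(1-\tau)r(x)y_i^*(y_i)\qquad(x\in F_i).\tag{3.8}$$

By (D3) there is $x\in\bigcap_iF_i$. Summing (3.8) over $i$ yields $\sigma(q(x))\ge(1-\tau)\theta r(x)$. This contradicts (3.3) and (3.6), and proves (ii).

**Step 5: the maximum norm.** In this case choose only $\theta>\lambda$ in Step 1, and put $\gamma:=1/(1-\delta)$, so that (3.3) still holds for small $\delta$. Let $\Pi$ be the coordinatewise projection onto the cube $S$. Replace $u$ by $\mu\,(u\circ\Pi)/|u\circ\Pi|$, where $\mu\in(0,1]$ is small enough for this map to be 1-Lipschitz. This is possible because $|u|$ has a positive minimum on $S$.

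Take $\delta=1/(2N\mu)$ with a large integer $N$, and $A:=S\cap N^{-1}\mathbb Z^{m-1}$. Now $r\equiv1/(2N)$, so (3.4) and (3.5) hold with the new $\gamma$. The rest of the argument is unchanged. □

Denote by $\pi(Z,K)$ the infimum of those $\lambda$ for which every problem with a 1-Lipschitz objective $f:Z\to Y$ and a nonempty closed feasible set has an exact penalty with parameter $\lambda$ (with $\inf\emptyset=\infty$). Define $\pi_0(Z,K)$ in the same way, using value preserving penalties on $Z$.

**Theorem 3.4.** *Let $Z$ be a metric space with at least two points, and let $n=\dim Z\le\infty$. Then*

$$\tfrac18\kappa_{n+1}\le\pi_0(Z,K)\le\pi(Z,K)\le\kappa_{n+1}.$$

*If $\dim Y\ge2n+3$, in particular if $Y$ is infinite dimensional, then $\frac18$ can be replaced by $\frac12$. If, in addition, $Z=\mathbb R^n$ with the maximum norm, then $\pi_0(Z,K)=\pi(Z,K)=\kappa_{n+1}$.*

*Proof.* The last two inequalities follow from Propositions 2.3 and 3.1. Write $\pi_0$ for $\pi_0(Z,K)$.

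Take $A=\{a\}$ and $f=-d(\cdot,a)y$ with $y\in D_Y$. If $P$ is value preserving and $x\ne a$, then $P(x)/d(x,a)$ is a positive upper bound of $y$. Hence $\pi_0\ge\kappa_1$.

Let $m$ be a positive integer with $m\le n+1$ and $2m+1\le\dim Y$. Suppose that $\pi_0<\kappa_m/2$, and choose $\lambda$ and $\varepsilon>0$ with $(1+\varepsilon)\pi_0<\lambda<\kappa_m/2$. By scaling, every $(1+\varepsilon)$-Lipschitz problem has a value preserving penalty with parameter $\lambda$. This contradicts Proposition 3.3, so $\pi_0\ge\kappa_m/2$. This proves the assertion for $\dim Y\ge2n+3$, on letting $m\to\infty$ if $n=\infty$. The last part of Proposition 3.3 gives the equality for the maximum norm in the same way.

Finally, let $N:=\dim Y<2n+3$. By Proposition 2.6(iv), $\kappa_{n+1}\le\kappa_N$. If $N\le2$, then $\kappa_N\le2\kappa_1\le2\pi_0$. If $N\ge3$, then $m:=\lfloor(N-1)/2\rfloor$ is admissible above and $N\le4m$. Hence $\kappa_N\le4\kappa_m\le8\pi_0$. □

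For an infinite dimensional $L^p$ space, $1\le p<\infty$, the optimal parameter thus lies between $\frac12(n+1)^{1/p}$ and $(n+1)^{1/p}$. It equals the latter for $\mathbb R^n$ with the maximum norm.

## 4. Exact penalization for directional efficiency

From now on, $L\subset S_X$ is nonempty and closed, $\bar x\in X$, and $Z:=\bar x+\operatorname{cone}L$. The set $Z\setminus\{\bar x\}$ is homeomorphic to $L\times\mathbb R$ and is a countable union of closed subsets of $Z$. Hence (D1) gives

$$\dim L\le\dim Z\le\dim L+1.\tag{4.1}$$

Every neighborhood of $\bar x$ contains scaled copies of $L$. This allows us to assemble the obstructions of Section 3 into a single local counterexample.

**Theorem 4.1.** *The following assertions are equivalent:*

*(i) for every Lipschitz map $f:Z\to Y$ and every nonempty closed set $A\subset Z$ there is an exact penalty;*

*(ii) for every Lipschitz map $f:X\to Y$ and every closed set $A\subset Z$ on which $\bar x$ is a Pareto minimum point of $f$, there is a value preserving penalty on $Z\cap D(\bar x,\rho)$ for some $\rho>0$;*

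*(iii) $\dim L<\infty$ or $\operatorname{int}K^{++}\ne\emptyset$.*

*Proof.* Assertion (iii) implies (i) by (4.1) and Propositions 2.6 and 3.1. Clearly, (i) implies (ii).

Suppose that (iii) fails, and assume that $\bar x=0$. Then $\kappa_\infty=\infty$, so $Y$ is infinite dimensional. The connected set $S_Y$ is not the union of the disjoint closed sets $M$ and $-M$. Thus there is $w\in S_Y$ with

$$\beta:=\min\{d(w,K),d(-w,K)\}\in(0,1].$$

For $k\ge1$ put

$$t_k:=4^{-k},\qquad S_k:=t_kL,\qquad\lambda_k:=k\kappa_1,\qquad\varepsilon_k:=\frac{\beta t_k}{20\lambda_k}.$$

Apply Proposition 3.3 in the metric space $X$ to $S_k$, $\lambda_k$ and $\varepsilon_k$, with an $m$ such that $\kappa_m>2\lambda_k$. We obtain sets $A_k\subset S_k$ and maps $f_k:X\to Y$. Define

$$\chi_k(x):=\Big(1-\frac{2\,\big|\|x\|-t_k\big|}{t_k}\Big)^+,\qquad f(x):=\|x\|w+\sum_k\chi_k(x)f_k(x),\qquad A:=\{0\}\cup\bigcup_kA_k.$$

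The $\chi_k$ have disjoint supports, and $\chi_kf_k$ is Lipschitz with constant $1+\varepsilon_k+2\varepsilon_k/t_k\le2$. Hence $f$ is 5-Lipschitz, and $f=t_kw+f_k$ on $S_k$. The set $A$ is closed. For $a\in A_k$ we have $d(-f(a),K)\ge\beta t_k-\varepsilon_k>0$. As $f(0)=0$, the origin is a Pareto minimum point of $f$ on $A$.

Suppose that $P$ is a value preserving penalty on $Z\cap D(0,\rho)$ with parameter $\lambda$. Fix $k$ with $t_k\le\rho$ and $\lambda_k\ge\lambda$. For $x\in S_k$,

$$\|P(x)\|\le\lambda_kd(x,A_k)\le\lambda_k\varepsilon_k.$$

Let $a\in A\setminus A_k$. Then $a\in A_l$ with $l\ne k$, or $a=0$, in which case we put $t_l=\varepsilon_l=0$. Since $|t_k-t_l|\ge\frac34\max\{t_k,t_l\}$,

$$d\big(f(x)+P(x)-f(a),K\big)\ge\beta|t_k-t_l|-\varepsilon_k-\varepsilon_l-\lambda_k\varepsilon_k\ge\tfrac12\beta t_k.$$

This bound does not depend on $a$, so $f(x)+P(x)\in\operatorname{cl}(f(A_k)+K)$. Subtracting $t_kw$, we get

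$$f_k(x)+P(x)\in\operatorname{cl}(f_k(A_k)+K)\qquad(x\in S_k).$$

This contradicts the choice of $f_k$ and $A_k$. Hence (ii) fails. □

The next consequences apply to all nonsolid cones of our class in reflexive spaces, and to the positive cone of an infinite dimensional $L^1$ space.

**Corollary 4.2.** *Suppose that $\operatorname{int}K^{++}=\emptyset$.*

*(i) If $\operatorname{cone}L$ is convex, the assertions of Theorem 4.1 hold if and only if $L$ spans a finite dimensional space. For $L=S_X$, they hold if and only if $\dim X<\infty$.*

*(ii) If $L$ is compact and $\dim L=\infty$, there are a Lipschitz map $f$ and a countable compact set $A\subset Z$, with Pareto minimum point $\bar x$, having the following property. For every $\rho>0$ and every penalty $P$ on $Z\cap D(\bar x,\rho)$, the map $f+P$ has an infeasible Pareto minimum point on this set.*

*(iii) There is a compact set $A'\subset Y$ such that the problem of minimizing the identity map of $Y$ over $A'$ has no value preserving penalty on $Y$.*

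*Proof.* (i) A convex cone with infinite dimensional span contains simplices of every dimension. It remains to use (D1) and (4.1).

(ii) In the preceding proof, each $A_k$ is closed and discrete in a compact set, hence finite. The set $Z\cap D(\bar x,\rho)$ is compact, so Proposition 2.3(ii) applies.

(iii) Take $f$ and $A$ from (ii), with $X=\ell^2$ and $L$ homeomorphic to the Hilbert cube. Put $A':=f(A)$. A value preserving penalty $P'$ for the identity and $A'$ would give the value preserving penalty $P'\circ f$ for $f$ and $A$, which does not exist. □

**Remark 4.3.** Set-valued objectives, as considered in [4], can be treated on their graphs. Let $F:Z\rightrightarrows Y$ have nonempty values and satisfy $F(x)\subset F(x')+\ell\|x-x'\|D_Y$ for all $x,x'\in Z$. Apply Proposition 3.1 on $\operatorname{Gr}F$, with the sum metric, to the objective $(x,y)\mapsto y$ and the feasible set $\operatorname{Gr}F\cap(A\times Y)$. If $n=\dim\operatorname{Gr}F$ and $\kappa_{n+1}<\lambda<\infty$, one obtains an exact penalty $P(x,y)$ of norm at most $\lambda(1+\ell)d_A(x)$.

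## 5. Lipschitz penalties

In nonsmooth analysis one usually wants the penalized objective to remain Lipschitz. This requirement leads to a metric concept of dimension (see [12]).

**Definition 5.1.** An *$(N,c,s)$-cover* of a metric space is a cover by sets of diameter at most $cs$ such that every set of diameter at most $s$ meets at most $N$ members. The space has *finite Nagata dimension* if there are $N$ and $c\ge1$ for which it has an $(N,c,s)$-cover for every $s>0$.

Every subset of a finite dimensional normed space has this property, as one sees from a grid of cubes.

**Theorem 5.2.** *The following assertions are equivalent:*

*(i) $L$ has finite Nagata dimension;*

*(ii) for every Banach lattice $Y\neq\{0\}$ with its positive cone, every Lipschitz map $f:Z\to Y$ and every nonempty closed set $A\subset Z$, there is a Lipschitz exact penalty;*

*(iii) for all such $Y$, $f$ and $A$, with $\bar x$ a Pareto minimum point of $f$ on $A$, there is a Lipschitz value preserving penalty on a neighborhood of $\bar x$ in $Z$.*

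*Proof.* Assume that $\bar x=0$. It is clear that (ii) implies (iii).

**(i) ⇒ (ii).** We first show that $Z$ has finite Nagata dimension. Let $N_0,c_0$ be constants for $L$, and let $s>0$. Cover $Z$ by $Z\cap B(0,s)$ and the sets

$$\{tv\mid ks\le t<(k+1)s,\ v\in H\},\qquad k\ge1,$$

where $H$ runs through an $(N_0,c_0,2/k)$-cover of $L$. All these sets have diameter at most $(1+4c_0)s$. A set of diameter at most $s$ meets at most two of the shells $\{ks\le\|x\|<(k+1)s\}$. For $k\ge1$, the radial projection onto $L$ of its part in the $k$-th shell has diameter at most $2/k$. We have thus obtained an $(N,c,s)$-cover of $Z$, with $N=2N_0$ and $c=1+4c_0$.

We may suppose that $f$ is 1-Lipschitz. For each $k\in\mathbb Z$, intersect the members of an $(N,c,2^k)$-cover of $Z$ with $\{2^k\le d_A<2^{k+1}\}$. Let $(H_j)$ be the family of all nonempty sets obtained in this way, and let $s_j$ be the scale $2^k$ corresponding to $H_j$. Choose $a_j\in A$ with $d(a_j,H_j)<2s_j$, and define

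$$\varphi_j(x):=\Big(1-\frac{2d(x,H_j)}{s_j}\Big)^+,\qquad P_j(x):=\varphi_j(x)\big(f(a_j)-f(x)\big)^+.$$

If $\varphi_j(x)>0$, then $H_j$ meets $B(x,s_j/2)$, and

$$s_j/2<d_A(x)<5s_j/2,\qquad\|x-a_j\|\le(c+3)s_j.$$

For a given $x$ this allows at most three scales, hence at most $3N$ indices. The positive part is a 1-Lipschitz map. So, for $\varphi_j(x)>0$ and any $x'\in Z$,

$$\|P_j(x)-P_j(x')\|\le|\varphi_j(x)-\varphi_j(x')|\,\|f(a_j)-f(x)\|+\|f(x)-f(x')\|\le(2c+7)\|x-x'\|.$$

Consequently, for $e\in M$, the map $P:=\sum_jP_j+d_A(\cdot)e$ is Lipschitz with constant $6N(2c+7)+1$. It is positive and vanishes on $A$, so it is a penalty. Every $x\in Z\setminus A$ lies in some $H_j$, and then $f(a_j)<f(x)+P(x)$ and $\|x-a_j\|\le(c+3)d_A(x)$.

**(iii) ⇒ (i).** For $k\ge1$ put $t_k:=4^{-k}$ and $r_k:=2^{-k}t_k$. Let $A_k$ be a maximal subset of $t_kL$ whose distinct points are at distance at least $2r_k$. The set $A:=\{0\}\cup\bigcup_kA_k$ is closed, and distinct points $a\in A_k$, $a'\in A_l$ satisfy $\|a-a'\|\ge r_k+r_l$.

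Let $\Gamma$ be the set $Z$, regarded as an index set. Take $Y:=\ell^1(\Gamma)\times\ell^\infty(\Gamma)$ with the sum norm, and denote by $e_a$ the unit vectors of $\ell^1(\Gamma)$. Define $f:=(b,h)$ by

$$b(x):=\sum_k\sum_{a\in A_k}(r_k-\|x-a\|)^+e_a,\qquad h(x):=\big(\|v\|-\|x-v\|\big)_{v\in\Gamma}.$$

The map $b$ is 1-Lipschitz as in Proposition 3.3, and $h$ is, up to sign, the Kuratowski embedding. So $f$ is 2-Lipschitz. Since $f(0)=0$ and $b(a)=r_ke_a$ for $a\in A_k$, the origin is a Pareto minimum point on $A$.

Let $P$ be given by (iii), and let $C\ge1$ bound both its parameter and its Lipschitz constant. Write $g=(g_1,g_2):=f+P$. Fix $k$ so large that $t_kL$ lies in the domain of $P$ and $3Cr_k<\frac34t_k$. On $t_kL$ we have $\|P\|\le2Cr_k$ and $\|g_1\|\le(1+2C)r_k$. By value preservation, the sets

$$H_a:=\{x\in t_kL\mid d(g(x)-f(a),K)<r_k/4\},\qquad a\in A,$$

cover $t_kL$.

Let $x\in H_a$. Every coordinate of $g(x)-f(a)$ exceeds $-r_k/4$. Since $h(x)_a-h(a)_a=-\|x-a\|$, we get

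$$\|x-a\|\le\|P(x)\|+r_k/4\le3Cr_k.$$

Thus $\operatorname{diam}H_a\le6Cr_k$ and $a\in A_k$. The coordinate $a$ of the first component then gives $g_1(x)_a\ge3r_k/4$.

Suppose that a subset of $t_kL$ of diameter at most $r_k/(4(C+2))$ meets $H_a$ for $m$ different indices $a$. The map $g$ is $(C+2)$-Lipschitz. Hence, at any point $x$ of this subset, the $m$ corresponding coordinates of $g_1(x)$ are at least $r_k/2$. It follows that $mr_k/2\le(1+2C)r_k$, that is, $m\le2+4C$.

After division by $t_k$, we obtain $(N,c,s)$-covers of $L$ at the scales $s=2^{-k}/(4(C+2))$ for all large $k$, with $N$ and $c$ independent of $k$. An $(N,c,s)$-cover is an $(N,2c,s')$-cover whenever $s/2\le s'\le s$, which takes care of all scales below some $s_0>0$. For $s\ge s_0$ the cover $\{L\}$ suffices, since $\operatorname{diam}L\le2s/s_0$. □

## 6. Concluding remarks

Once the direction of the penalty may vary, condition (1.1) can be replaced by ordinary Lipschitz continuity along every finite dimensional set of directions. Along an infinite dimensional set of directions, this is possible for all problems only when the bidual cone is solid. For objectives with values in an infinite dimensional $L^p$ space, $p<\infty$, restricting the directions therefore restores a principle that fails on every infinite dimensional input space.

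Two features of the setting cannot be removed, as the problems with $A=\{a\}$ and $f=-d(\cdot,a)y$ show. A value preserving penalty for such a problem exists only if $y\in K-K$, so the cone has to be generating. Also, one penalty can serve all $y\in D_Y$ only if $K$ is solid, so for nonsolid cones it has to depend on the objective.

Exact penalties preserve the global Pareto minimum points and the feasible local ones. We have not shown that infeasible local minimum points can be excluded. We also leave open the characterization of the sets $L$ that admit Lipschitz exact penalties for one fixed lattice, such as $L^2$, when $\operatorname{cone}L$ is not convex.

## References

[1] T. Andô, *On fundamental properties of a Banach space with a cone*, Pacific J. Math. **12** (1962), 1163–1169.

[2] L. Asimow, *Directed Banach spaces of affine functions*, Trans. Amer. Math. Soc. **143** (1969), 117–132.

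[3] T. Chelmuş, *Exact penalization and optimality conditions for approximate directional minima*, Taiwanese J. Math. **26** (2022), 201–219.

[4] T. Chelmuş and M. Durea, *Exact penalization and optimality conditions for constrained directional Pareto efficiency*, Pure Appl. Funct. Anal. **5** (2020), 533–553.

[5] T. Chelmuş, M. Durea and E. A. Florea, *Directional Pareto efficiency: concepts and optimality conditions*, J. Optim. Theory Appl. **182** (2019), 336–365.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] M. de Jeu and M. Messerschmidt, *A strong open mapping theorem for surjections from cones onto Banach spaces*, Adv. Math. **259** (2014), 43–66.

[8] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. **1** (1951), 353–367.

[9] R. Engelking, *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo, 1995.

[10] F. García-Castaño and M. Á. Melguizo-Padial, *Process-based Lagrange multipliers for nonconvex set-valued optimization*, arXiv:2602.06186, 2026.

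[11] X. X. Huang, K. L. Teo and X. Q. Yang, *Calmness and exact penalization in vector optimization with cone constraints*, Comput. Optim. Appl. **35** (2006), 47–67.

[12] U. Lang and T. Schlichenmaier, *Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions*, Int. Math. Res. Not. **2005**, no. 58, 3625–3655.

[13] E. Michael, *Continuous selections. I*, Ann. of Math. **63** (1956), 361–382.

[14] V. I. Norkin, *The exact projective penalty method for constrained optimization*, J. Global Optim. **89** (2024), 259–276.

[15] D. J. White, *Multiobjective programming and penalty functions*, J. Optim. Theory Appl. **43** (1984), 583–599.

[16] J. J. Ye, *The exact penalty principle*, Nonlinear Anal. **75** (2012), 1642–1654.
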